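# Normal Subgroups Govern Symmetry Breaking in Mean-Field Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference (VI) recovers certain statistics of a symmetric target exactly, provided that the optimal approximation is itself symmetric. General guarantees of this kind assume a unique minimiser, which multimodal targets often lack. In this paper, we determine which symmetries mean-field VI inherits when nothing is assumed about the target beyond invariance. First, for every finite group of symmetries that respects the factorisation and every Rényi order $\alpha\in(0,1)$, we identify the largest subgroup inherited by all minimisers for all invariant targets. It is a normal subgroup, obtained by maximising an explicit function of subgroup orders. Second, we obtain the corresponding subgroup for local minimisers, and characterise the bounded $f$-divergences under which breaking the symmetry never helps. Third, we compute the resulting phase diagrams for exchangeable networks and hierarchical models. The main tool is a sharp Brascamp–Lieb inequality for conjugation-invariant families of subgroups, which extends the sharp Hadamard-type inequality for permanents from the symmetric group to every finite group.

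## 1 Introduction

Variational inference replaces an intractable distribution by the closest member of a tractable family (Blei et al., 2017). The classical choice is the mean-field family of product distributions. Closeness is often measured by a Rényi or $\alpha$-divergence, which moves from the mode-seeking reverse KL divergence to the mass-covering forward KL divergence as $\alpha$ increases from $0$ to $1$ (Minka, 2005; Li and Turner, 2016).

A product distribution can be far from the target and still reproduce some of its features exactly. Marks, Paccagnan and van der Wilk (2026) explained this through symmetry. If the target is invariant under a group that preserves the family, then a *unique* minimiser is invariant too, and it recovers every statistic that the symmetry determines. They also showed by example that recovery can fail without uniqueness, and asked for necessary and sufficient conditions.

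Uniqueness is hard to verify, and it is often false. An equal mixture of point masses at $(0,\dots,0)$ and $(1,\dots,1)$ in $\mathbb R^n$ has two mean-field minimisers whenever $\alpha<1-1/n$, namely the two point masses. Yet both are exchangeable, as the target is. Some symmetries may therefore be inherited for reasons unrelated to uniqueness, which raises the question:

> *Which symmetries of the target does every variational minimiser inherit, however many minimisers there are?*

We answer this question for mean-field VI and finite groups. The target may be discrete, heavy-tailed or multimodal.

**Main contributions**

1. For every finite group $G$ and every $\alpha\in(0,1)$, we give an explicit normal subgroup $G_\alpha$ that every minimiser inherits, and show that no other symmetry is guaranteed. We also find the exact worst-case gain from symmetry breaking (Theorem 3.2).

2. We prove that the Brascamp–Lieb constant of any conjugation-invariant family of subgroups of a finite group is attained on a normal subgroup (Theorem 3.4).

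3. We identify the subgroup inherited by every local minimiser (Theorem 4.1), and give a necessary and sufficient condition for a bounded $f$-divergence to preserve a symmetry (Theorem 4.2).

For example, if a primitive group $G$ permutes $n$ coordinates, then every minimiser is invariant, for every invariant target, exactly when
$$\alpha>1-\frac{\log|G|}{n\log n}.$$

## 2 Related work

Margossian and Saul (2025) proved recovery of the mean and correlation matrix in location–scale families under even and elliptical symmetry, for log-concave targets. Margossian, Rankin and Saul (2026) treated unimodal elliptical targets and general $f$-divergences. Zellinger and Vergari (2026) obtained guarantees for multimodal targets under mass-covering divergences. Berthet et al. (2026) derived first-order stationarity conditions for families generated by Lie groups.

On finite spaces, mean-field Rényi VI maximises a nonnegative multilinear form over $\ell^p$ balls, with $p=1/(1-\alpha)$. Perron–Frobenius theory gives uniqueness for $\alpha\ge1-1/n$ under irreducibility (Friedland et al., 2013). Nikiforov (2019) showed that a symmetric nonnegative form has a symmetric maximiser when $p\ge2$, which corresponds to exchangeable targets and $\alpha\ge1/2$.

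Our inequality has two predecessors. For the symmetric group and its point stabilisers, it is the permanent inequality of Bristiel and Caputo (2021), which completed work of Carlen, Lieb and Loss (2006). For families of *normal* subgroups, the constant is known to be attained on subgroups, by Christ (2013) for abelian groups and Bennett and Jeong (2020) for general finite groups. Like the latter, we convolve extremisers, an idea that goes back to K. Ball. We also use the entropy duality of Carlen and Cordero-Erausquin (2009). Our new observation is that the convolution argument works for non-normal subgroups once it is summed over a conjugation-invariant family.

Our starting point is the framework of Marks et al. (2026). We keep their passage from invariant minimisers to recovered statistics, and replace the uniqueness hypothesis by a computation in the group.

## 3 The symmetries inherited by mean-field minimisers

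Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ be a product of measurable spaces with measurable singletons. A factor may be a scalar, a block or a discrete variable. The variational family $\mathcal Q$ consists of all products $Q=Q_1\otimes\dots\otimes Q_n$.

Throughout, $\alpha\in(0,1)$ and $\beta=1-\alpha$. Given a target $P$, we minimise
$$D_\alpha(P\|Q)=-\frac1\beta\log A(P,Q),\qquad A(P,Q)=\int p^\alpha q^\beta,\tag{$\star$}$$
over $\mathcal Q$, where $p,q$ are densities with respect to any common dominating measure. A *minimiser*, global or local, is always required to have finite objective. Minimisers exist whenever $P$ has a density with respect to a product of $\sigma$-finite measures (Appendix A.4).

We regard the factor spaces as disjoint and put $\Omega=\mathcal X_1\sqcup\dots\sqcup\mathcal X_n$. A point $x\in\mathcal X$ is identified with the subset $\{x_1,\dots,x_n\}$ of $\Omega$. A product $Q$ is identified with the measure on $\Omega$ that equals $Q_i$ on $\mathcal X_i$. Any bijection of $\Omega$ that permutes the factor spaces then acts on $\mathcal X$.

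> **Conditions**
>
> (1) $G$ is a finite group of bimeasurable bijections of $\Omega$ that permute the factor spaces. We write $g\mathcal X_i=\mathcal X_{g\cdot i}$, and let $N_i$ be the subgroup fixing every point of $\mathcal X_i$.
>
> (2) The target is $G$-invariant: $g_\#P=P$ for all $g\in G$.
>
> (3) Each $\mathcal X_i$ has infinitely many points whose stabiliser is exactly $N_i$.

Condition (1) is assumed throughout. It makes $\mathcal Q$ stable under $G$, and gives
$$gN_ig^{-1}=N_{g\cdot i},\qquad \bigcap_iN_i=\{e\}.$$
Finiteness is automatic for homeomorphisms of scalar factors preserving a fully supported target on $\mathbb R^n$. Indeed, an increasing map that preserves a strictly increasing distribution function is the identity, so $|G|\le 2^nn!$.

Condition (3) is needed only for converse statements. It holds for affine actions on Euclidean factors, and for permutations of copies of an infinite space.

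For $K\le G$, let $Q^K\in\mathcal Q$ be the product of the marginals of $|K|^{-1}\sum_{g\in K}g_\#Q$. It is $K$-invariant. The mixture itself is at least as good as $Q$ by convexity, but it is usually not a product. The next definition determines when $Q^K$ is as good.

**Definition 3.1 (Inherited subgroup).** For $H\le G$, set
$$w(H)=\sum_{i=1}^n\log[H:H\cap N_i],\qquad \psi_\alpha(H)=\log|H|-\beta\,w(H).$$
The *inherited subgroup* $G_\alpha$ is the smallest maximiser of $\psi_\alpha$ among the normal subgroups of $G$.

Lemma A.1 shows that a smallest maximiser exists and that $G_\alpha$ increases with $\alpha$.

**Theorem 3.2 (Symmetry inheritance).** *Let $\Delta_\alpha=(\psi_\alpha(G_\alpha)-\psi_\alpha(G))/\beta$.*

*(i) Under Condition (2), every minimiser of $(\star)$ is $G_\alpha$-invariant.*

*(ii) Under Condition (2), $D_\alpha(P\|Q^G)\le D_\alpha(P\|Q)+\Delta_\alpha$ for every $Q\in\mathcal Q$.*

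*(iii) Under Condition (3), one $G$-invariant target $P^\circ$ makes both statements sharp for every $\alpha$. It has a minimiser whose stabiliser is exactly $G_\alpha$, and its best $G$-invariant approximation is worse than the optimum by exactly $\Delta_\alpha$.*

The proof is in Appendix A. For nontrivial $G$, we have $G_\alpha=G$ exactly when $\alpha$ exceeds
$$\alpha_c(G)=1-\min_{H\trianglelefteq G,\ H\ne G}\ \frac{\log[G:H]}{\sum_i\log[G:HN_i]},\tag{1}$$
where a ratio with zero denominator is $+\infty$. At $\alpha=\alpha_c(G)$, symmetry breaking can tie with the best invariant approximation. Below this value, it can be strictly better.

Following Marks et al. (2026), suppose that a statistic $S$ transforms as $S(g_\#\pi)=\rho_g(S(\pi))$. Let $\Gamma_S(H)$ be the set of values fixed by $\rho_g$ for all $g\in H$.

**Corollary 3.3 (Statistic recovery).** *For every invariant target and every minimiser $Q^\star$, both $S(P)$ and $S(Q^\star)$ lie in $\Gamma_S(G_\alpha)$ whenever they are defined.*

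*Suppose further that $G$ acts linearly on Euclidean factors and fixes no nonzero vector of $\mathcal X$. Then all minimisers recover the mean for all invariant targets, whenever the means exist, if and only if $G_\alpha$ fixes no nonzero vector.*

These results rest on the following inequality. We write $h$ for Shannon entropy and $G/N_i$ for the set of left cosets.

**Theorem 3.4 (Normal subgroups are extremal).** *Let a finite group $G$ act on $\{1,\dots,n\}$, and let $N_1,\dots,N_n$ be subgroups with $gN_ig^{-1}=N_{g\cdot i}$. Put $m=\max_{H\trianglelefteq G}\psi_\alpha(H)$. Every $G$-valued random variable $Y$ satisfies*
$$h(Y)-\beta\sum_ih(YN_i)\le m,\tag{2}$$
*and all probability vectors $b_i$ on $G/N_i$ satisfy*
$$\Lambda(b):=\sum_{g\in G}\prod_{i=1}^nb_i(gN_i)^\beta\le e^m.\tag{3}$$
*If $H\trianglelefteq G$ attains $m$, then equality holds when $Y$ is uniform on $H$ and $b_i$ is the law of $YN_i$. Moreover, $H=\bigcap_iHN_i$.*

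**Remark 3.5.** Theorem 3.2(i) also applies to the entropically regularised VI of Wu and Blei (2024), which minimises $\mathrm{KL}(\mu\|P)+\lambda\,\mathrm{KL}(\mu\|\bigotimes_i\mu_i)$ over all distributions $\mu$. With $\alpha=1/(1+\lambda)$ and $\mu_Q\propto p^\alpha q^\beta$,
$$\alpha\,\mathrm{KL}(\mu\|P)+\beta\,\mathrm{KL}(\mu\|Q)=\mathrm{KL}(\mu\|\mu_Q)-\log A(P,Q).$$
Minimising jointly over $\mu$ and $Q\in\mathcal Q$ shows that each solution is $\mu_Q$ for a minimiser $Q$ of $(\star)$. It is therefore $G_\alpha$-invariant.

## 4 Local minimisers and general divergences

### 4.1 Symmetry inheritance by local minimisers

Optimisers may stop at local minimisers, which we define using total variation distance on the factors. For $K\le G$ and $g\in G$, let
$$d_K(g)=\#\{i:g\notin KN_i\}.$$
This counts the factors on which $g$ agrees with no element of $K$. Call $K$ *closed* if $\beta\,d_K(g)<1$ implies $g\in K$.

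The group $G$ is closed. Intersections of closed subgroups are closed, because $d_K$ decreases as $K$ grows. Conjugates of closed subgroups are closed, because conjugation permutes the $N_i$. Hence there is a smallest closed subgroup $L_\alpha$, and it is normal.

**Theorem 4.1 (Local inheritance).** *For every invariant target, every local minimiser of $(\star)$ is $L_\alpha$-invariant. If Condition (3) holds and $1/\beta$ is not an integer, then $P^\circ$ has a local minimiser whose stabiliser is exactly $L_\alpha$.*

The proof is in Appendix B.1. Section 5 exhibits whole intervals of $\alpha$ on which $G_\alpha=G$ but $L_\alpha$ is trivial. On these intervals, any asymmetry in the output of an optimiser certifies that it has missed the global optimum.

### 4.2 Symmetry preservation by $f$-divergences

For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, let
$$D_f(P\|Q)=\int_{q>0}q\,f(p/q)+f'(\infty)\,P(q=0),$$
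where $f(0)=\lim_{t\downarrow0}f(t)$ and $f'(\infty)=\lim_{t\to\infty}f(t)/t$. We assume $f'(\infty)<\infty$, which covers the reverse KL divergence and all bounded $f$-divergences. If also $f(0)<\infty$, set
$$\varphi(t)=f'(\infty)+f(0)\,t-tf(1/t),\qquad\varphi(0)=0.$$
This function is continuous and concave, with $\varphi(t)/t\to0$ at infinity, so it is nondecreasing. Direct substitution gives
$$D_f(P\|Q)=f(0)+f'(\infty)-U(P,Q),\qquad U(P,Q)=\mathbb E_P\,\varphi(q/p).$$

Let $c_0=|G|/\prod_i[G:N_i]$, which is at most $1$. If $c_0=1$, then $G$ is a direct product of groups that each act on one factor. In that case $Q^G$ is the mixture of the $g_\#Q$, and convexity shows that it is at least as good as $Q$. The next theorem treats all other groups.

**Theorem 4.2 (Symmetry-preserving divergences).** *Assume Condition (3), $c_0<1$ and $f'(\infty)<\infty$. The following are equivalent.*

*(a) For every invariant $P$, the infimum of $D_f(P\|Q)$ over $\mathcal Q$ equals its infimum over the invariant members of $\mathcal Q$.*

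*(b) $D_f(P\|Q^G)\le D_f(P\|Q)$ for every invariant $P$ and every $Q\in\mathcal Q$.*

*(c) $f(0)<\infty$, and for all $c>0$ and all $a_i:G/N_i\to[0,\infty)$ with average $1$,*
$$\frac1{|G|}\sum_{g\in G}\varphi\Big(c\prod_ia_i(gN_i)\Big)\le\varphi(c).\tag{4}$$

The proof is in Appendix B.2. By (3) and Jensen's inequality, (4) holds whenever $\varphi(t)$ is a concave function of $t^{1-\alpha_c(G)}$. For the $\alpha$-divergence, where $\varphi(t)\propto t^{\beta}$, it holds exactly when $\alpha\ge\alpha_c(G)$.

In the other direction, concentrate each $a_i$ on the coset $N_i$. Then (4) gives $\varphi(Wc)\le|G|\,\varphi(c)$ with $W=|G|/c_0>|G|$. This fails as $c\to0$ for total variation, where $\varphi(t)=\min(t,1)$, and for the Jensen–Shannon divergence, where $\varphi(t)\propto(1+t)\log(1+t)-t\log t$. The reverse KL divergence has $f(0)=\infty$. For every group covered by the theorem, each of these three divergences therefore breaks the symmetry of some target.

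## 5 Permutation groups: guarantees under exchangeable and hierarchical symmetry

Let $G\le S_n$ permute $n$ copies of an infinite space. Then $N_i$ is the stabiliser of the index $i$, and
$$w(H)=\sum_i\log|H\cdot i|,\qquad d_K(g)=\#\{i:g\cdot i\notin K\cdot i\}.$$

**Primitive groups.** Suppose that $G$ is nontrivial and every nontrivial normal subgroup $H$ is transitive, as holds for primitive groups. Then $\psi_\alpha(H)=\log|H|-\beta n\log n$, so only $\{e\}$ and $G$ can maximise $\psi_\alpha$ among normal subgroups.

Let $\delta$ be the least number of indices moved by a non-identity element. The trivial subgroup is closed exactly when $\beta\delta\ge1$. Otherwise $L_\alpha$ is transitive, so $d_{L_\alpha}\equiv0$ and $L_\alpha=G$. This proves the following.

**Corollary 5.1.** *For such a group, $G_\alpha=G$ if $\beta<\log|G|/(n\log n)$, and $G_\alpha$ is trivial otherwise. Likewise, $L_\alpha=G$ if $\beta<1/\delta$, and $L_\alpha$ is trivial otherwise.*

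For these groups, Theorem 3.4 says that every nonnegative matrix $M$ with rows $M_i$ satisfies
$$\sum_{g\in G}\prod_iM_{i,g\cdot i}\le\max\{1,|G|\,n^{-n/p}\}\prod_i\|M_i\|_p,\qquad 1<p<\infty.$$
The case $G=S_n$ is the inequality in Corollary 1.14 of Bristiel and Caputo (2021).

Corollary 5.1 covers exchangeable networks, where $S_m$ with $m\ge5$ acts on $n=\binom m2$ edge variables. A permutation moving $s\ge2$ nodes moves at least $s(m-s)+\binom s2-s/2\ge2m-4$ edges. A transposition attains this bound, so $\delta=2m-4$.

**Hierarchical models.** Consider $m\ge2$ exchangeable groups, each containing $k\ge2$ exchangeable variables, so that $G=S_k\wr S_m$. The orbits of a normal subgroup form a $G$-invariant partition. The only such partitions are the singletons, the $m$ groups and the whole set. The largest subgroups with these orbits are $\{e\}$, $S_k^m$ and $G$, and
$$\psi_\alpha(S_k^m)=m(\log k!-\beta k\log k),\qquad\psi_\alpha(G)-\psi_\alpha(S_k^m)=\log m!-\beta km\log m.$$
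Since $\log m!/(km\log m)<1/2\le\log k!/(k\log k)$, symmetry is restored in two stages.

**Corollary 5.2.** *For $G=S_k\wr S_m$,*
$$G_\alpha=\begin{cases}\{e\},&\beta\ge\dfrac{\log k!}{k\log k},\\[2mm] S_k^m,&\dfrac{\log m!}{km\log m}\le\beta<\dfrac{\log k!}{k\log k},\\[2mm] G,&\beta<\dfrac{\log m!}{km\log m}.\end{cases}$$

The subgroup $L_\alpha$ passes through the same stages at $\beta=1/2$ and $\beta=1/(2k)$. This is because the smallest move within a group affects $2$ factors, and the smallest move between groups affects $2k$.

The table lists the thresholds for inheriting the whole group. In its last row every $N_i$ is trivial, so $\psi_\alpha(H)=(1-n\beta)\log|H|$.

| Symmetry | Global minimisers invariant for $1-\alpha<$ | Local minimisers invariant for $1-\alpha<$ |
|---|---|---|
| Exchangeable sequence | $\log n!/(n\log n)$ | $1/2$ |
| Exchangeable network on $m$ nodes | $\log m!\big/\big(\binom m2\log\binom m2\big)$ | $1/(2m-4)$ |
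| $m$ groups of $k$ variables | $\log m!/(km\log m)$ | $1/(2k)$ |
| Cyclic shifts, or a global sign flip | $1/n$ | $1/n$ |

## 6 Discussion

The symmetries that mean-field Rényi VI is guaranteed to inherit can be computed from the group action alone. They form an increasing chain of normal subgroups, and statistic recovery follows without any analysis of uniqueness. The converse statements concern the worst case, so a particular target may retain more symmetry.

Two extensions remain open. The first is to positive-dimensional groups acting on blocks, where the Brascamp–Lieb theory of compact Lie groups (Cowling et al., 2026) suggests that dimensions should replace logarithms of orders. The second is to parametric factors, such as Gaussians, which are not closed under the averaging $Q\mapsto Q^K$ used in our proofs.

## A Additional material for Section 3

### A.1 Proof of Theorem 3.4

Let $\Phi(Y)$ be the left side of (2). It is a continuous function of the law of $Y$. Let $m^*$ be its maximum and $\mathcal M$ the closed set of maximising laws. The proof has four steps.

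**Translations.** Left translation permutes the cosets of each $N_i$, so it preserves $\Phi$. For fixed $z\in G$ we have $YzN_i=(YN_{z\cdot i})z$, and hence
$$\sum_ih(YzN_i)=\sum_ih(YN_{z\cdot i})=\sum_ih(YN_i).\tag{5}$$
Thus $\mathcal M$ is invariant under left and right translations.

**Convolutions.** Let $Y,Z$ be independent, with laws in $\mathcal M$. The chain rule gives
$$h(YZ)+h(Z\mid YZ)=h(Y)+h(Z).$$
Since $YZN_i$ is a function of $YZ$,
$$\begin{aligned}h(YZN_i)+h(ZN_i\mid YZ)&\le h(YZN_i)+h(ZN_i\mid YZN_i)\\&=h(ZN_i)+h(YZN_i\mid ZN_i)\\&=h(ZN_i)+\sum_z\Pr(Z=z)\,h(YzN_i).\end{aligned}$$
The last line uses independence, and the fact that $YzN_i$ depends on $z$ only through $zN_i$. Summing over $i$ and using (5), we obtain
$$\Phi(YZ)+\Phi(Z\mid YZ)\ge\Phi(Y)+\Phi(Z)=2m^*.$$
Here $\Phi(Z\mid YZ)$ is the average of $\Phi$ over the conditional laws of $Z$ given $YZ$, so it is at most $m^*$. Hence $\Phi(YZ)=m^*$, and $\mathcal M$ is closed under convolution.

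**A normal extremiser.** Let $H^+$ be the union of the supports of those $\mu\in\mathcal M$ with $\mu(e)>0$. By the first step, $H^+$ is nonempty and invariant under conjugation. By the second, it is closed under products. It is therefore a normal subgroup.

Convolving finitely many such laws gives some $\mu\in\mathcal M$ with support exactly $H^+$. Its convolution powers converge to the uniform law on $H^+$, which must then lie in $\mathcal M$. The uniform law on any subgroup $H$ has $\Phi=\psi_\alpha(H)$. Thus $m^*=\psi_\alpha(H^+)=m$, proving (2).

**The functional form.** If $\Lambda(b)>0$, let $Y$ have law $\prod_ib_i(gN_i)^\beta/\Lambda(b)$. Gibbs' inequality gives
$$\log\Lambda(b)=h(Y)+\beta\sum_i\mathbb E\log b_i(YN_i)\le\Phi(Y)\le m.$$
Finally, let $H\trianglelefteq G$ attain $m$, and let $b_i$ be uniform on the cosets contained in $HN_i$. Then
$$\Lambda(b)=\Big|\bigcap_iHN_i\Big|\,e^{-\beta w(H)}\ge|H|\,e^{-\beta w(H)}=e^m.$$
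By (3) this is an equality, so $\bigcap_iHN_i=H$. $\square$

### A.2 Proof of Theorem 3.2(i) and (ii)

**Lemma A.1.** *The subgroup $G_\alpha$ is well defined and increases with $\alpha$. Moreover, $G_{\alpha'}=G_\alpha$ for all $\alpha'<\alpha$ sufficiently close to $\alpha$.*

**Proof.** Let $H,K$ be normal. The product of the subgroups $HN_i$ and $KN_i$ is $HKN_i$, and their intersection contains $(H\cap K)N_i$. Since $[H:H\cap N_i]=|HN_i|/|N_i|$, the product formula gives
$$0\le w(HK)-w(K)\le w(H)-w(H\cap K).$$
Also $[HK:K]=[H:H\cap K]$. If $H$ maximises $\psi_\alpha$ and $K$ maximises $\psi_\gamma$ with $\gamma\ge\alpha$, it follows that
$$\psi_\alpha(H)-\psi_\alpha(H\cap K)\le\psi_\gamma(HK)-\psi_\gamma(K)\le0.$$
So $H\cap K$ maximises $\psi_\alpha$. Taking $\gamma=\alpha$ gives a smallest maximiser, and taking $\gamma>\alpha$ gives $G_\alpha\le G_\gamma$.

There are finitely many subgroups, so for $\alpha'$ near $\alpha$ every maximiser of $\psi_{\alpha'}$ also maximises $\psi_\alpha$. Hence $G_\alpha\le G_{\alpha'}$, and monotonicity gives equality when $\alpha'<\alpha$. $\square$

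Below, $\mathbb E_{g\in K}$ denotes the uniform average over $K$.

**Lemma A.2.** *Let $R=G_\alpha$. Let $a_i:R\to[0,\infty)$ have average $1$ and be constant on left cosets of $R\cap N_i$. Then $\mathbb E_{g\in R}\prod_ia_i(g)^\beta\le1$, with equality only if every $a_i\equiv1$.*

**Proof.** Choose $\alpha'<\alpha$ with $G_{\alpha'}=R$, and put $\beta'=1-\alpha'>\beta$. Let $u_i$ be any functions satisfying the same hypotheses as the $a_i$. Define probability vectors by $b_i(gN_i)=u_i(g)/[R:R\cap N_i]$ for $g\in R$, and $b_i=0$ on all other cosets. Inequality (3) at order $\alpha'$ gives
$$e^{\psi_{\alpha'}(R)}\,\mathbb E_{g\in R}\prod_iu_i(g)^{\beta'}\le e^{\psi_{\alpha'}(R)}.$$
Take $u_i$ proportional to $a_i^{\beta/\beta'}$. Then
$$\mathbb E_{g\in R}\prod_ia_i(g)^\beta\le\prod_i\Big(\mathbb E_{g\in R}\,a_i(g)^{\beta/\beta'}\Big)^{\beta'}\le1.$$
Since $\beta/\beta'<1$, the last inequality is strict unless every $a_i$ is constant. $\square$

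**Lemma A.3.** *Suppose that $A(P,\bar Q)>0$, and that it cannot be increased by changing only the $i$th factor of $\bar Q\in\mathcal Q$. Let $p$ be the density of the absolutely continuous part of $P$ with respect to $\bar Q$. If $\int_{\{x_i\in E\}}p^\alpha\,d\bar Q=0$, then $\bar Q_i(E)=0$.*

**Proof.** Positivity of $A(P,\bar Q)$ gives $\bar Q_i(E)<1$. Conditioning $\bar Q_i$ on the complement of $E$ multiplies $A(P,\bar Q)$ by $(1-\bar Q_i(E))^{-\beta}$, which must be at most $1$. $\square$

**Averaging the objective.** Let $P$ be invariant, let $K\le G$ and $Q\in\mathcal Q$, and put $\bar Q=Q^K$. As a measure on $\Omega$, $\bar Q$ is the average of the $g_\#Q$ over $g\in K$. Hence $a=dQ/d\bar Q$ exists on $\Omega$, and
$$\mathbb E_{g\in K}\,a(g\omega)=1$$
for $\bar Q$-almost every $\omega$. Setting $a=1$ on the exceptional $K$-invariant null set makes this hold everywhere. For $\omega\in\mathcal X_i$, the function $g\mapsto a(g\omega)$ is constant on left cosets of $K\cap N_i$.

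On $\mathcal X$, the density of $Q$ with respect to $\bar Q$ is $\prod_ia(x_i)$. By uniqueness of the Lebesgue decomposition, the absolutely continuous part of $P$ has a $K$-invariant density $p$ with respect to $\bar Q$. Substituting $gx$ for $x$ and averaging gives
$$A(P,Q)=\int p(x)^\alpha\ \mathbb E_{g\in K}\prod_ia(gx_i)^\beta\ d\bar Q(x).\tag{6}$$

**Proof of (i).** Let $Q$ be a minimiser and take $K=G_\alpha$. By (6) and Lemma A.2, $A(P,Q)\le A(P,\bar Q)$. Equality must hold, so $\bar Q$ is a minimiser too.

The equality case of Lemma A.2 gives $a(x_i)=1$ for all $i$ and for $p^\alpha\bar Q$-almost every $x$. Apply Lemma A.3 to $E=\{a\ne1\}\cap\mathcal X_i$. It gives $Q_i=\bar Q_i$ for every $i$, so $Q$ is $G_\alpha$-invariant. $\square$

**Proof of (ii).** Take $K=G$ and apply (3) to $b_i(gN_i)=a(gx_i)/[G:N_i]$. The inner average in (6) is then at most $e^{\psi_\alpha(G_\alpha)-\psi_\alpha(G)}$. Hence $A(P,Q)\le e^{\beta\Delta_\alpha}A(P,Q^G)$. $\square$

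### A.3 Proof of Theorem 3.2(iii) and Corollary 3.3

By Condition (3), choose points $\omega_i\in\mathcal X_i$ with stabiliser $N_i$, lying in $n$ distinct $G$-orbits. Put $x^\circ=(\omega_1,\dots,\omega_n)$. An element fixing $x^\circ$ fixes every $\omega_i$, so the orbit of $x^\circ$ has $|G|$ points. Let $P^\circ$ be uniform on this orbit.

The $j$th coordinate of $g^{-1}x^\circ$ is $g^{-1}\omega_{g\cdot j}$. It equals $k^{-1}\omega_{k\cdot j}$ exactly when $k\cdot j=g\cdot j$ and $kg^{-1}\in N_{g\cdot j}$, that is, when $kN_j=gN_j$. Thus
$$\iota_j(gN_j)=g^{-1}\omega_{g\cdot j}$$
defines an injection $G/N_j\to\mathcal X_j$. For $Q\in\mathcal Q$, put $b_j(gN_j)=Q_j(\{\iota_j(gN_j)\})$. These are subprobability vectors, and every tuple of probability vectors arises in this way. We have
$$Q(\{g^{-1}x^\circ\})=\prod_jb_j(gN_j),\qquad A(P^\circ,Q)=|G|^{-\alpha}\Lambda(b).\tag{7}$$

**The minimiser.** By Theorem 3.4, $Q^\star=(\delta_{x^\circ})^{G_\alpha}$ is a minimiser, with $\Lambda(b)=e^{\psi_\alpha(G_\alpha)}$. It is $G_\alpha$-invariant and charges $x^\circ$. If $g$ fixes $Q^\star$, then $Q^\star$ also charges $g^{-1}x^\circ$, so $g\in\bigcap_jG_\alpha N_j=G_\alpha$. Its stabiliser is therefore exactly $G_\alpha$.

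**The gap.** If $Q$ is $G$-invariant, it gives each point of the orbit the same mass $s$. By Jensen's inequality,
$$\log s=\sum_j\mathbb E_{g\in G}\log b_j(gN_j)\le-w(G),\tag{8}$$
with equality for $Q=(\delta_{x^\circ})^G$. The best invariant value of $\Lambda$ is thus $e^{\psi_\alpha(G)}$, and the gap is $\Delta_\alpha$. $\square$

**Proof of Corollary 3.3.** The first claim and the sufficiency statement follow because $P$ and $Q^\star$ are both $G_\alpha$-invariant.

Conversely, suppose that $G_\alpha$ fixes a nonzero vector. The admissible points $x^\circ$ form the complement of finitely many proper subspaces. We can therefore choose one with $\mathbb E_{g\in G_\alpha}gx^\circ\ne0$. This vector is the mean of $Q^\star$, whereas $P^\circ$ has mean zero. $\square$

### A.4 Existence of minimisers and smooth examples

Suppose that $P$ has density $p$ with respect to a product of $\sigma$-finite measures. With $u_i=q_i^\beta$, problem $(\star)$ maximises $\int p^\alpha\prod_iu_i$ over the nonnegative parts of the unit balls of $L^{1/\beta}$. These sets are weakly compact. The objective is weakly continuous on their product, because $p^\alpha$ is a limit in $L^{1/\alpha}$ of finite sums of product functions. A maximiser therefore exists. The maximum is positive, so each $u_i$ has norm one.

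Atoms are not needed for symmetry breaking. Let $G$ act by isometries on Euclidean factors, and put $P_\sigma=P^\circ*\mathcal N(0,\sigma^2I)$. Applying a Markov kernel to both arguments cannot decrease $A$, so the unrestricted optimum of $A$ for $P_\sigma$ is at least that for $P^\circ$.

Now send each coordinate $j$ independently to a nearest point of $\iota_j(G/N_j)$, breaking ties uniformly. This kernel maps invariant products to invariant products on a fixed finite set, and the image of $P_\sigma$ tends to $P^\circ$ as $\sigma\to0$. The invariant optimum of $A$ for $P_\sigma$ is thus at most that for $P^\circ$, plus $o(1)$. Together with Theorem 3.2(ii), this shows that the gap for these Gaussian mixtures tends to $\Delta_\alpha$.

## B Additional material for Section 4

### B.1 Proof of Theorem 4.1

**Inheritance.** Let $Q$ be a local minimiser with stabiliser $K$. It suffices to show that $K$ is closed. Take $g$ with $\beta d_K(g)<1$, and put $Q'=g_\#Q$.

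If $g\in KN_i$, then $g$ agrees on $\mathcal X_i$ with an element of $K$, so $Q'_{g\cdot i}=Q_{g\cdot i}$. Hence the set $I$ of factors on which $Q$ and $Q'$ differ satisfies $\beta|I|<1$. Suppose that $I$ is nonempty.

Freeze the factors outside $I$. The function $\prod_{i\in I}t_i^\beta$ is concave on the nonnegative orthant, so $A(P,\cdot)$ is jointly concave in the remaining factors. The local maximiser $Q$ is therefore a global maximiser of this restricted problem. So is $Q'$, by invariance of $P$. By concavity, so is the product $\bar Q$ with factors $(Q_i+Q_i')/2$.

Write $a_i=dQ_i/d\bar Q_i\in[0,2]$, so that $dQ'_i/d\bar Q_i=2-a_i$. Hölder's inequality gives, pointwise,
$$\frac12\prod_{i\in I}a_i^\beta+\frac12\prod_{i\in I}(2-a_i)^\beta\le\prod_{i\in I}\left(\frac{a_i^{\beta|I|}+(2-a_i)^{\beta|I|}}2\right)^{1/|I|}\le1.$$
The last inequality is strict unless every $a_i=1$. Let $p$ be as in Lemma A.3. Since $Q$, $Q'$ and $\bar Q$ have the same objective, equality holds $p^\alpha\bar Q$-almost everywhere. Lemma A.3 then gives $Q_i=\bar Q_i=Q_i'$ for $i\in I$, a contradiction. Thus $Q'=Q$ and $g\in K$.

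**Sharpness.** Write $L=L_\alpha$ and use the correspondence (7). Since $L$ is closed, $\bigcap_jLN_j=L$. Maximise $\Lambda(b)$ over probability vectors $b_j$ supported on the cosets in $LN_j$. Only terms with $g\in L$ contribute. Let $V>0$ be the maximum, and let $Q^\star$ be a product attaining it.

For any $Q\in\mathcal Q$, let $\varepsilon_j$ be the mass of $Q_j$ outside $\iota_j(LN_j/N_j)$, and put $\varepsilon=\max_j\varepsilon_j$. By homogeneity, the terms of $\Lambda(b)$ with $g\in L$ sum to at most
$$V\prod_j(1-\varepsilon_j)^\beta\le V(1-\beta\varepsilon).$$
Each $g\notin L$ has $d_L(g)\ge r:=\lceil1/\beta\rceil$, and so contributes at most $\varepsilon^{r\beta}$. As $1/\beta$ is not an integer, $r\beta>1$. For all sufficiently small $\varepsilon$,
$$\Lambda(b)\le V-V\beta\varepsilon+|G|\varepsilon^{r\beta}\le V.$$
Hence $Q^\star$ is a local minimiser, and it is $L$-invariant by the first part. It charges a point of $Lx^\circ$ and no point of $Gx^\circ\setminus Lx^\circ$. Its stabiliser is therefore exactly $L$. $\square$

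### B.2 Proof of Theorem 4.2

**(c) implies (b).** Use the notation of (6) with $K=G$. The singular part of $P$ contributes nothing to $U$, because $\varphi(0)=0$. By (4),
$$U(P,Q)=\int_{p>0}p\ \mathbb E_{g\in G}\,\varphi\Big(\frac1p\prod_ia(gx_i)\Big)d\bar Q\le\int_{p>0}p\,\varphi(1/p)\,d\bar Q=U(P,\bar Q).$$

**(b) implies (a).** This is immediate, since $Q^G$ is invariant.

**(a) implies (c).** By (8), an invariant product gives the support of $P^\circ$ mass at most $c_0<1$. If $f(0)=\infty$, its divergence from $P^\circ$ is infinite, whereas $D_f(P^\circ\|\delta_{x^\circ})$ is finite. Hence $f(0)<\infty$. Note also that $c_0<1$ forces $n\ge2$.

Fix $c$ and the functions $a_i$. We test (a) on a sparsified union of copies of $P^\circ$, chosen so that the relevant likelihood ratio is $c$.

*The target.* Choose $\theta\in(0,1)$ with $\lambda:=\theta c_0/c<1$. For large $M$, choose $S\subseteq\mathbb Z_M\setminus\{0\}$ such that all normalised Fourier coefficients of $\mathbf 1_S-\theta$ have modulus at most $\eta_M$, where $\eta_M\to0$. A random set of density $\theta$ works, by Hoeffding's inequality and a union bound. In particular, $|S|/M\to\theta$.

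For $y\in\mathbb Z_M^n$, write $\Sigma y=y_1+\dots+y_n$. Let $\mathbb E_y$ denote the uniform average. Fourier expansion, followed by Cauchy–Schwarz and Parseval's identity in two of the variables, gives
$$\Big|\mathbb E_y\,(\mathbf 1_S(\Sigma y)-\theta)\prod_iv_i(y_i)\Big|\le\eta_M\prod_i\|v_i\|_\infty\tag{9}$$
for all functions $v_i$ on $\mathbb Z_M$.

Put $u=(c_0/c)\mathbf 1_S+\kappa\mathbf 1_{\{0\}}$, with $\kappa$ chosen so that $u$ has average $1$. Then $\kappa/M\to1-\lambda>0$.

By Condition (3), choose points $\omega_{i,s}\in\mathcal X_i$ for $s\in\mathbb Z_M$, with stabiliser $N_i$ and in $nM$ distinct orbits. Write $x^y=(\omega_{i,y_i})_i$. The points $g^{-1}x^y$ are distinct for distinct pairs $(g,y)$. Define the invariant target
$$P_M(\{g^{-1}x^y\})=\frac{u(\Sigma y)}{|G|M^n}.$$

*A competitor.* Let $\iota_j^s$ be the injection of Appendix A.3 built from $\omega_{1,s},\dots,\omega_{n,s}$. Let the $j$th factor of $Q^a$ give $\iota_j^s(gN_j)$ the mass $a_j(gN_j)/(M[G:N_j])$. Then
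$$Q^a(\{g^{-1}x^y\})=\frac{c_0\prod_ja_j(gN_j)}{|G|M^n}.$$
Since $\varphi\ge0$, keeping only the points with $\Sigma y\in S$ gives
$$\liminf_{M\to\infty}U(P_M,Q^a)\ge\lambda\,\mathbb E_{g\in G}\,\varphi\Big(c\prod_ja_j(gN_j)\Big).\tag{10}$$

*Invariant products.* Let $Q$ be invariant, and set $r_i(s)=M[G:N_i]\,Q_i(\{\omega_{i,s}\})$. Then
$$Q(\{g^{-1}x^y\})=\frac{c_0\prod_ir_i(y_i)}{|G|M^n}.$$
The orbit of $\omega_{i,s}$ has mass $r_i(s)/M$, and $\Omega$ has total mass $n$. Thus $\sum_i\mathbb E r_i\le n$, and so $\prod_i\mathbb E r_i\le1$.

Fix $T>0$, and let $B$ be the set of points $g^{-1}x^y$ for which some $r_i(y_i)>T$. We split $U(P_M,Q)$ into three parts.

1. *Points of $B$.* Each $y_i$ is uniform under $P_M$, because $n\ge2$. Markov's inequality gives $P_M(B)\le n/T$. By Jensen's inequality and the monotonicity of $s\mapsto s\varphi(1/s)$, these points contribute at most $(n/T)\,\varphi(T/n)$.

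2. *Points outside $B$ with $\Sigma y=0$.* These contribute at most $\varphi(c_0T^n/\kappa)$, which tends to $0$ as $M\to\infty$.

3. *Points outside $B$ with $\Sigma y\in S$.* With $\tilde r_i=\min(r_i,T)$, these contribute at most
$$\frac{c_0}c\,\mathbb E_y\,\mathbf 1_S(\Sigma y)\,\varphi\Big(c\prod_i\tilde r_i(y_i)\Big).$$
Approximate $t\mapsto\varphi(ct)$ uniformly on $[0,T^n]$ by polynomials, and apply (9) to each monomial. This replaces $\mathbf 1_S$ by $\theta$ with an error that is $o(1)$ as $M\to\infty$, uniformly in $Q$. Jensen's inequality then bounds the contribution by $\lambda\varphi(c)+o(1)$.

Let $M\to\infty$ and then $T\to\infty$. Since $\varphi(t)/t\to0$ at infinity,
$$\limsup_{M\to\infty}\ \sup_{Q\in\mathcal Q\ \text{invariant}}U(P_M,Q)\le\lambda\,\varphi(c).$$
By (a), the supremum here is at least $U(P_M,Q^a)$. Comparison with (10) proves (4). $\square$
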